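# The Price of an Unknown Prior in Structured Bandits: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit problem with many items, a hierarchical model lets the agent learn a feature-based prior while it plays. We determine the worst-case cost of doing so. We study the Gaussian mixed-model semi-bandit of Wan, Ge and Song (2022), with $N$ items, $d$ features, actions of size at most $K$, residual standard deviation $\sigma_1$ and horizon $T$. The *price of the prior* is the optimal Bayes regret minus the optimal Bayes regret of an oracle that knows the regression parameter. Existing regret decompositions suggest a price of order $K\sqrt{dT}$. We prove that, for polylogarithmic $K$ and $\sigma_1\gg\sqrt{d/T}$, the worst-case price is
$$\tilde\Theta\big((d\sigma_1)^{1/3}\,T^{2/3}\big).$$
For fixed $d\ge2$ and $\mathrm{polylog}(T)\le N\le T$, the worst case over $\sigma_1$ is $\tilde\Theta(N^{1/6}\sqrt T)$. The upper bound comes from an efficient reduction that emulates any oracle policy. The lower bound holds for every algorithm, and shows that combinatorial actions can make exploration an irreversible investment.

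## 1. Introduction

Features rarely determine the reward of an item, but they usually say something about it. Wan, Ge and Song (2022) model this by drawing each item parameter from a feature-dependent prior, whose parameter $\gamma$ is learned across the items of a single bandit problem. Their algorithm, `MTSS`, is designed to perform almost as well as Thompson sampling (TS) with $\gamma$ known, which they call oracle-TS. For semi-bandits they give the Bayes regret bound
$$\tilde O\big(K\sqrt{dT}+\sqrt{NKT}\big).\tag{1}$$
They read the first term as the cost of not knowing $\gamma$, and conclude that this cost is negligible and does not increase with $N$.

However, the second term of (1) is only an upper bound on the regret of the oracle, so (1) does not bound the difference between the two regrets. Moreover, when $N\ge KT$, which is where features matter most, (1) is linear in $T$. Two questions therefore remain. Can an agent match a policy that knows the prior, for any number of items? If so, at what cost?

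**Contribution.** First, we give a reduction, Meta Oracle Emulation for Semi-bandits (`MOES`), that removes the knowledge of $\gamma$ from an arbitrary policy $\pi$. For every action set and every $\eta\in[d/T,1]$,
$$BR(\texttt{MOES})\le(1+\eta)\,BR(\pi)+\tilde O\big(K\sqrt{dT/\eta}\big).$$
Here $BR(\pi)$ is the actual Bayes regret of $\pi$, and $N$ enters the last term only through logarithms. The policy need not depend continuously on its prior.

Second, we prove a matching lower bound. There are instances with polylogarithmic $K$ on which every agent trails the best oracle by $\tilde\Omega((d\sigma_1)^{1/3}T^{2/3})$. The price of the prior can thus be polynomially larger than $K\sqrt{dT}$, and it can grow like $N^{1/6}$. The same instances show that the trade-off in $\eta$ above is optimal over a polynomial range of $\eta$.

The lower bound concerns the difference of two optimal values, each polynomially larger than the difference. We compute neither. Instead we prove a structural property that all nearly optimal policies share.

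## 2. Setup and Existing Approaches

Let $\mathcal A\subseteq\{A\subseteq[N]:|A|\le K\}$ be a nonempty action set, with $K\le N$. For a vector $v$ write $v(A)=\sum_{i\in A}v_i$. The model is
$$\gamma\sim\mathcal N(0,\Sigma_\gamma),\qquad \theta_i\mid\gamma\sim\mathcal N(\mu_i+x_i^\top\gamma,\sigma_1^2),\qquad Y_{i,t}\mid\theta\sim\mathcal N(\theta_i,1)\quad(i\in A_t),\tag{2}$$
with independent residuals and noise. In round $t$ the agent chooses $A_t$, observes $(Y_{i,t})_{i\in A_t}$, and earns their sum. The quantities $\Sigma_\gamma,\mu_i,x_i,\sigma_1$ are known.

This is the model of Wan et al. (2022), scaled to unit noise. Their offsets are $\mu_i=x_i^\top\mu_\gamma$. General offsets, which our lower bound uses, amount to one more feature whose coefficient is known.

**Assumption 1.** $\|x_i\|_2\le1$ for all $i$, $\Sigma_\gamma\preceq I_d$, $0<\sigma_1\le1$, and $d\le T$.

Let $A^*=\arg\max_A\theta(A)$ and $\Delta(A)=\theta(A^*)-\theta(A)$. The Bayes regret of a policy is $BR=\mathbb E\sum_{t\le T}\Delta(A_t)$. An *agent* is a policy that uses only its past observations and a random seed. An *oracle* is also told $\gamma$, but not $\theta$. We define
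$$BR^{\rm or}=\inf_{\text{oracles }\pi}BR(\pi),\qquad \mathcal P=\inf_{\text{agents}}BR-BR^{\rm or},$$
and call $\mathcal P$ the price of the prior.

**Existing approaches.** Information-theoretic decompositions such as (1) compare upper bounds and do not isolate $\mathcal P$. One could instead estimate $\gamma$ and plug the estimate into the oracle. Simchowitz et al. (2021) bound the resulting loss for TS-like policies by $\tilde O(T^2)$ times the total variation distance between the priors. In one instance of (2) this distance is typically of constant order even if $\theta$ is observed exactly, since $\theta$ is a single draw from the prior.

## 3. General Framework

We leave the oracle unchanged and transform the data that it sees. The transformed data have exactly the law that the oracle expects, so no sensitivity analysis of the oracle is needed.

### 3.1 The uncertainty attributable to the prior

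Suppose item $i$ has been observed $n_i$ times, with sum $S_i$. Given $\gamma$ and the history, the $\theta_i$ are independent $\mathcal N(m_i(\gamma),v_i)$, where
$$\kappa_i=\frac1{1+n_i\sigma_1^2},\qquad v_i=\kappa_i\sigma_1^2,\qquad m_i(\gamma)=\kappa_i(\mu_i+x_i^\top\gamma)+v_iS_i .$$
Let $\mathcal N(\hat\gamma,\Sigma)$ be the posterior of $\gamma$, and put
$$\hat\theta_i=m_i(\hat\gamma),\qquad w_i=\kappa_i\sqrt{x_i^\top\Sigma x_i}\le1,\qquad u_i=\min\{w_i^2,1/K\}.$$
The posterior of $\theta_i$ is $\mathcal N(\hat\theta_i,v_i+w_i^2)$. Knowing $\gamma$ would remove the part $w_i^2$ of this variance.

### 3.2 Meta oracle emulation

Set
$$\ell=\log(eNT),\quad \beta=27\sqrt\ell,\quad \lambda=12\beta K\sqrt{T/(d\eta)},\quad b=\beta K\sigma_1+\beta^2K/\lambda .$$

> **Algorithm 1: `MOES`.** *Input:* an oracle $\pi$ and $\eta\in[d/T,1]$. The algorithm halts after $T$ rounds in total.
>
> **Phase I.** While $\max_A\{\hat\theta(A)+\lambda u(A)\}>\max_A\hat\theta(A)+b$, play a maximizer of the left side and update the posterior.
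>
> **Phase II.** Draw $\tilde\gamma\sim\mathcal N(\hat\gamma,\Sigma)$ once, and set $m_i'=m_i(\tilde\gamma)$. Start $\pi$ with parameter $\tilde\gamma$, horizon $T$ and an empty history. In each round play the action chosen by $\pi$, and process the observations $Y_i$ one at a time:
>
> 1. Compute $Z=(Y_i-\hat\theta_i)/\sqrt{1+v_i+w_i^2}$.
> 2. Report $Y_i'=m_i'+\sqrt{1+v_i}\,Z$ to $\pi$.
> 3. Set $m_i'\leftarrow m_i'+v_iZ/\sqrt{1+v_i}$.
> 4. Update the quantities of Section 3.1 using the real observation $Y_i$.

Apart from Gaussian updates, a round needs either two linear optimizations over $\mathcal A$ or one call to $\pi$.

## 4. Examples

### 4.1 Competing with oracle-TS

Let $\pi$ be oracle-TS. Then `MOES` runs in polynomial time whenever linear optimization over $\mathcal A$ does. By Theorem 1, with $\eta$ tending slowly to zero, its regret is at most $(1+o(1))BR(\pi)$ whenever $BR(\pi)\gg\ell^{5/2}K\sqrt{dT}$. This includes the regime $N\gg T$.

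### 4.2 Screening projects

The following example underlies the lower bound. A *project* offers many small bundles of items, called prizes, of which very few are profitable. Testing prizes one by one is too slow to pay off. The project also offers large, costly bundles, called probes, each of which reveals one item from each of many prizes. Probes locate a good prize only after many of them have been played.

There are $d$ projects, all close to breaking even, and $\gamma$ makes one of them better by $\delta$ per round. An oracle starts on that project at once. An agent needs about $d/\delta^2$ rounds to identify it, and each round of delay costs about $\sigma_1$, which is much more than $\delta$. The agent therefore loses about $\min\{\delta T,\ \sigma_1d/\delta^2\}$. The worst choice of $\delta$ gives $(d\sigma_1T^2)^{1/3}$.

## 5. Theory

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences.

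**Theorem 1 (Oracle inequality).** *Under Assumption 1, for every oracle $\pi$ and every $\eta\in[d/T,1]$,*
$$BR(\texttt{MOES})\le(1+\eta)\,BR(\pi)+C\ell^{5/2}K\sqrt{dT/\eta}.$$

**Corollary 1 (Upper bound on the price).** *Under Assumption 1,*
$$\mathcal P\le C\ell^{5/2}\Big\{K\sqrt{dT}+\big(K^2dT\cdot BR^{\rm or}\big)^{1/3}\Big\}
=\tilde O\Big(K\sqrt{dT}+Kd^{1/3}\min\big\{\sigma_1^{1/3}T^{2/3},\,N^{1/6}\sqrt T\big\}\Big).$$

An exponent of $2/3$ often signals that a two-phase algorithm is wasteful. Here no algorithm can avoid it.

**Theorem 2 (Lower bound on the price).** *Let $T$ exceed an absolute constant, and put $L=\lceil\log T\rceil$. Let $d\ge2$ and $L^{120}\sqrt{d/T}\le\sigma_1\le1$. There is an instance of (2) satisfying Assumption 1, with $K=3L^{20}$ and $N\le L^8d\sigma_1^2T$, such that*
$$\mathcal P\ge L^{-54}(d\sigma_1T^2)^{1/3}\qquad\text{and}\qquad BR^{\rm or}\le L^{21}\sigma_1T .$$

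For polylogarithmic $K$, Corollary 1 is therefore tight up to logarithms, both as a function of $(d,\sigma_1,T)$ and as a function of $(d,T,BR^{\rm or})$.

**Corollary 2.** *Let $T$ be large and $K=3L^{20}$.*

*(a) If $L^{250}\le N\le T$, some instance with $N$ items and $d=2$ has $\mathcal P\ge L^{-56}N^{1/6}\sqrt T$.*

*(b) If $d\geq2$ and $(d/T)^{1/3}\le\eta\le L^{-156}$, there is an instance on which every agent has $BR\ge(1+\eta)BR^{\rm or}+L^{-92}\sqrt{dT/\eta}$.*

These results confirm one part of the interpretation of (1). Learning the prior has negligible relative cost once $BR^{\rm or}\gg\ell^{15/4}K\sqrt{dT}$. They also correct the other part. Measured against the best oracle, the cost is not $\tilde O(K\sqrt{dT})$, and it does increase with the number of items. The inequality (1) itself is not contradicted.

## 6. Related Work

**Meta bandits.** Kveton et al. (2021), Basu et al. (2021) and Hong et al. (2022) learn a prior across many tasks. Bastani et al. (2022) and Wan et al. (2021) bound a true regret difference with oracle-TS in that setting. They do so by *prior alignment*, which matches posteriors after an initial exploration period in each task. That idea is the closest precursor of Phase II. Its exploration period pulls every arm, which is not affordable here.

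**Hierarchical modeling in one task.** Zhu and Kveton (2022), Wan et al. (2022) and Aouali et al. (2023) assess the cost of unknown hyperparameters by comparing regret upper bounds. Kakaria et al. (2026) give such upper bounds for semi-bandits with a low-rank plus diagonal prior covariance. Sellke and Valiant (2026) compare TS with the optimal policy for the same known prior, in terms of mistakes. We know of no earlier determination of the order of $\mathcal P$.

**Techniques.** Driving two Gaussian processes by the same innovations is the synchronous, or Knothe–Rosenblatt, coupling of adapted optimal transport (see Gunasingam and Wong, 2024). Lemma 1 uses the elliptical potential argument (Abbasi-Yadkori et al., 2011). Lemma 3 combines the isolation argument of Mulmuley et al. (1987) with a hazard-rate bound in the spirit of Abernethy et al. (2015). Increasing returns to information go back to Radner and Stiglitz (1984). The exponent $2/3$ also arises from explicit switching costs (Dekel et al., 2014), which model (2) does not have.

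## 7. Discussion

We have determined the worst-case price of the prior in Gaussian mixed-model semi-bandits, up to factors polynomial in $K$ and logarithms. The logarithmic exponents in Theorem 2 are large and unoptimized, so that theorem is a statement about rates.

Several questions remain open. We do not know the price for constant $K$, or its exact joint dependence on $d$ and $N$. We have not bounded the difference between `MTSS` itself and oracle-TS, and our lower bound concerns the optimal oracle rather than oracle-TS. Cascading and multinomial logit feedback would need a different coupling.

## Appendix A. Preliminary and Definitions

Let $Z$ be standard normal, with density $\phi$ and upper tail $\bar\Phi$. For $x\ge0$ and $p\ge1$ we use
$$\bar\Phi(x)\le e^{-x^2/2},\quad \mathbb E(|Z|-x)^+\le e^{-x^2/2},\quad \tfrac12\bar\Phi(x)\le\phi(x)\le(1+x)\bar\Phi(x),\quad \|Z\|_{L^p}\le\sqrt p .$$
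We also use the Gaussian Poincaré inequality. If $X$ has independent Gaussian coordinates and $f$ is Lipschitz, then $\operatorname{Var}f(X)\le\sum_i\operatorname{Var}(X_i)\,\mathbb E(\partial_if(X))^2$.

For Theorem 1 we may take $\Sigma_\gamma=I$, by absorbing $\Sigma_\gamma^{1/2}$ into the features. Given $\gamma$ and the history, the next observation of item $i$ is $\mathcal N(m_i(\gamma),1+v_i)$. Observing it therefore adds $\kappa_i^2x_ix_i^\top/(1+v_i)$ to $\Sigma^{-1}$.

Since $\eta\ge d/T$, we have $\lambda\ge12\beta K/\eta$, and hence $b\le2\beta K$. Considering the two cases in the definition of $u_i$, and then using $\beta\sqrt{u_i}\le\lambda u_i/4+\beta^2/\lambda$, gives
$$w_i\le\sqrt{u_i}+Ku_i,\qquad \beta(\sigma_1+w_i)\le\lambda u_i/2+b/K.\tag{3}$$

## Appendix B. Main Proof

### B.1 Proof for Theorem 1

**Roadmap:** *Lemma 1 bounds the cost of Phase I. Lemma 2 shows that the oracle is playing a correctly distributed problem $\theta'$ close to $\theta$. The difference matters only on items where the chosen action and $A^*$ disagree, and Lemma 3 controls those items.*

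For the analysis, run Phase II for $T$ full rounds after Phase I ends, even if Phase I used the whole horizon.

**Lemma 1.** *The expected regret of Phase I is at most $6\lambda d\ell+1$.*

**Lemma 2.** *There is a random vector $\theta'$ such that $(\tilde\gamma,\theta',\text{history reported to }\pi)$ has the law of $(\gamma,\theta,\text{history})$ when $\pi$ plays (2). Conditionally on Phase I, $\|\theta_i'-\theta_i\|_{L^p}\le4\sqrt p\,w_i$ for all $p\ge1$, where $w_i$ is evaluated at the end of Phase I.*

**Lemma 3.** *For all $q,\epsilon>0$,*
$$\mathbb E\max_{A\in\mathcal A}\Big\{\sqrt{q\,|A\triangle A^*|}-\epsilon\Delta(A)\Big\}\le\frac{C\ell^{3/2}Kq}{\epsilon\sigma_1}.$$

*Proof of Theorem 1.* Evaluate $\hat\theta,w,u$ at the end of Phase I. Let $\mathcal E$ be the event that, for all $i$,
$$|\theta_i-\hat\theta_i|\le\beta(\sigma_1+w_i)\quad\text{and}\quad|\theta_i-\theta_i'|\le\beta w_i .$$
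Gaussian tails, and Markov's inequality with $p=6\ell$ in Lemma 2, give $\mathbb P(\mathcal E^c)\le2Ne^{-6\ell}$. By Cauchy–Schwarz,
$$\mathbb E\big[\|\theta-\theta'\|_1\mathbb 1_{\mathcal E^c}\big]\le6N\sqrt{2N}e^{-3\ell}\le1/T.\tag{4}$$

Suppose that $\mathcal E$ holds and that Phase I ended by its stopping test. Let $\hat A$ maximize $\hat\theta(\cdot)$. By the test and (3), every action satisfies
$$\lambda u(A)\le\hat\theta(\hat A)-\hat\theta(A)+b,\qquad|\theta(A)-\hat\theta(A)|\le\lambda u(A)/2+b.$$
Taking $A=\hat A$ gives $\lambda u(\hat A)\le b$, and so $\hat\theta(\hat A)\le\theta(A^*)+3b/2$. Substituting back gives $\lambda u(A)\le2\Delta(A)+7b$ for every $A$. For $D=A\triangle A^*$ it follows that
$$\lambda u(D)\le2\Delta(A)+14b .$$

Let $\Delta'$ denote regret under $\theta'$. In all cases, $\Delta(A)-\Delta'(A)\le\sum_{i\in D}|\theta_i-\theta_i'|$. On $\mathcal E$, by (3), the right side is at most $\beta Ku(D)+\beta\sqrt{|D|u(D)}$. Put $q=14\beta^3K\sigma_1/\lambda$. Since $|D|\le2K$,
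$$\beta Ku(D)\le\frac\eta6\Delta(A)+\frac{28\beta^2K^2}\lambda,\qquad
\beta\sqrt{|D|u(D)}\le\beta\sqrt{\frac{4K\Delta(A)}\lambda}+\frac{6\beta^2K}\lambda+\sqrt{q|D|}.$$
Moreover, $\beta\sqrt{4K\Delta(A)/\lambda}\le\eta\Delta(A)/6+6\beta^2K/(\eta\lambda)$. Let $\Psi\ge0$ be the maximum in Lemma 3 with $\epsilon=\eta/6$. Then
$$(1-\eta/2)\,\Delta(A)\le\Delta'(A)+\frac{40\beta^2K^2}{\eta\lambda}+\Psi,\qquad\mathbb E\Psi\le\frac{C\ell^3K^2}{\eta\lambda}.$$

Sum this over the Phase II rounds actually played, and use (4) outside $\mathcal E$. Since $\Delta'\ge0$, Lemma 2 bounds the expected sum of the $\Delta'$ terms by $BR(\pi)$. Since $(1-\eta/2)^{-1}\le1+\eta$, adding Lemma 1 gives
$$BR(\texttt{MOES})\le(1+\eta)BR(\pi)+\frac{C\ell^3K^2T}{\eta\lambda}+6\lambda d\ell+3 .$$
Substituting $\lambda$ finishes the proof. ∎

*Proof of Corollary 1.* An oracle that always maximizes the prior mean given $\gamma$ has regret at most $KT\,\mathbb E\max_i|\theta_i-\mu_i-x_i^\top\gamma|$. Hence
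$$BR^{\rm or}\le\sqrt{2\ell}\,K\sigma_1T.\tag{5}$$
An oracle that maximizes $\sum_{i\in A}(m_i(\gamma)+\beta\sqrt{v_i})$ has regret at most $1+\beta\,\mathbb E\sum_t\sum_{i\in A_t}\sqrt{v_i}$. This is at most $1+2\beta\sqrt{NKT}$, because $v_i\le1/(1+n_i)$.

Put $F=K\sqrt{dT}$ and apply Theorem 1 to an optimal oracle. If $BR^{\rm or}\le F$, take $\eta=1$. Otherwise take $\eta=\max\{d/T,(F/BR^{\rm or})^{2/3}\}$, and note that $(d/T)BR^{\rm or}\le\sqrt{2\ell}F$ by (5). This proves the first bound. The two estimates of $BR^{\rm or}$ give the second. ∎

### B.2 Proof for Theorem 2

**Roadmap:** *Lemmas 4 and 5 construct a project that barely breaks even. Lemma 6 shows that a single item has little influence on its value. Lemma 7 deduces that every nearly optimal policy commits to a long investment. Lemma 8 turns commitment into a cost of delay. A testing argument then shows that an agent must delay.*

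Write $\sigma=\sigma_1$ and $h=\sigma^{-2}$, so that $1\le h\le T/(dL^{240})$. All estimates are for large $T$. Set
$$k=L^2,\quad M=\lceil L^5T/h\rceil,\quad M'=\lceil M/L^{18}\rceil,\quad z=\sqrt{2\log M},\quad \bar s=\lfloor T/L^{40}\rfloor,\quad V_0=L^{103}/\sigma .$$
Note that $L^{245}\le M\le T^2$ and $1\le z\le2\sqrt L$.

**Lemma 4.** *There is a bipartite graph on $M$ prizes and $M'$ probes in which prizes have degree $k$, probes have degree at most $2L^{20}$, and the following holds. For every set $S$ of at most $M'/L^{25}$ probes, at most $|S|$ prizes have three or more neighbors in $S$.*

**The project.** The items are the edges of this graph and one private item for each probe. There are three kinds of action:

- the empty set;
- each prize, which consists of its edges;
- each probe, which consists of its edges and its private item.

Every action has size at most $K=3L^{20}$, and every item lies in at most two actions. Each edge has offset $\mu_i=-z\sigma/L$. The private offsets are chosen so that every probe $A$ has $\mu(A)=-\sigma L\sqrt K$.

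At *level* $y$, the $\theta_i$ are independent $\mathcal N(\mu_i+y,\sigma^2)$, and $y$ is known. At level zero a prize thus has mean $-zL\sigma$ and standard deviation $L\sigma$. Let $V^\pi(y)$ be the expected total reward of a policy $\pi$ over $T$ rounds, and let $V(y)=\max_\pi V^\pi(y)$. Optimal policies exist by backward induction.

**Lemma 5.** *$V$ is nondecreasing, and $V(y_0)=V_0$ for some $y_0\le0$.*

For a product Gaussian belief $H$, let $W(H,t)\ge0$ be the optimal expected reward over $t$ rounds. Let $B$ be a set of nonempty actions that contains all probes. The *capped game* has the same observations, but an action $A\in B$ pays $\min\{\theta(A),-\sigma\}$. Denote its value by $W^B(H,t)\le W(H,t)$, and put
$$G^B(H)=\max_{\text{prizes }A\notin B}\mathbb E_H(\theta(A)+\sigma)^+,$$
where an empty maximum is zero.

**Lemma 6.** *Fix $t\le T$ and the variances of $H$. Then $W^B(H,t)$ is Lipschitz in the mean vector of $H$, and almost everywhere*
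$$|\partial_iW^B(H,t)|\le C\big(K^2Lh+TG^B(H)/\sigma\big).$$

**Lemma 7 (Commitment).** *Suppose $y\le\sigma/K$, $V(y)\ge V_0$ and $V^\pi(y)\ge0.999\,V(y)$. Let $\tau$ be the round of the $\bar s$-th nonempty action of $\pi$, or $T$ if there is none. Let $H_\tau$ be the belief after that round. With probability at least $0.9$, we have $\tau<T$ and $W(H_\tau,T-\tau)\ge\sigma\bar s/2$.*

**Lemma 8 (Delay).** *Let $\delta>0$, $y_0+\delta\le y\le\sigma/K$ and $n\le\bar s$. Suppose that, with probability $p$, a policy $\pi$ takes at most $n/2$ nonempty actions in the first $n$ rounds. Then*
$$V(y)-V^\pi(y)\ge\frac{(p-0.1)\,\bar s}{1000}\,\min\Big\{\delta,\frac{\sigma n}T\Big\}.$$

*Proof of Theorem 2.* **The instance.** Put
$$n=\lceil(dhT^2)^{1/3}\rceil,\qquad\omega=L^{-11}\sqrt{d/n},\qquad\delta=\omega/L,\qquad\zeta=\bar\Phi^{-1}(1/d)\in[0,\sqrt{2L}].$$
Then $d\le n\le2TL^{-80}\le\bar s$ and $\delta\le\sqrt{d/n}\le\sigma n/T\le\sigma/(2K)$.

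Take $d$ disjoint copies of the project. The action set is the union of their action sets. Items in copy $j$ have feature $e_j$, and $\gamma\sim\mathcal N(0,\omega^2I_d)$. Add $y_0-\omega\zeta$ to every offset. Given $\gamma$, the copies are then independent projects, and copy $j$ has level
$$y_j=y_0+\gamma_j-\omega\zeta .$$
There are $d(Mk+M')\le L^8d\sigma^2T$ items, and (5) gives $BR^{\rm or}\le L^{21}\sigma T$.

**Exactly one good project.** Let $I_0=[-2\omega\sqrt L,\ \omega\zeta]$ and $I_1=[\omega\zeta+\delta,\ \omega\zeta+2\delta]$. Then
$$\mathbb P(\gamma_j\in I_0)\ge1-1/d-T^{-2},\qquad\mathbb P(\gamma_j\in I_1)\ge\phi(\zeta+2/L)/L\ge c/(dL).$$
Let $E_j$ be the event that $\gamma_j\in I_1$ and all other coordinates lie in $I_0$. These events are disjoint and equally likely, and $\sum_j\mathbb P(E_j)\ge c/L$.

Fix an agent, and let $\nu_j$ count its nonempty actions in copy $j$ during the first $n$ rounds. Let $\mathrm{Loss}(\gamma)\ge0$ be the expected reward of the optimal oracle minus that of the agent, given $\gamma$. Then $BR-BR^{\rm or}=\mathbb E\,\mathrm{Loss}(\gamma)$.

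Given $\gamma$, the agent induces a randomized policy in each copy. The other copies form part of the seed, and rounds spent in them count as empty actions. The agent's reward is the sum of the rewards of these $d$ policies.

On $E_j$, each copy other than $j$ has level at most $y_0$ and so contributes at most $V_0$. The oracle earns at least $V(y_j)$. Lemma 8, applied to copy $j$, therefore gives
$$\mathrm{Loss}(\gamma)\ge\big(\mathbb P(\nu_j\le n/2\mid\gamma)-0.1\big)\frac{\delta\bar s}{1000}-dV_0\qquad\text{on }E_j.\tag{6}$$

**The agent cannot identify it in time.** Let $P_j$ be the law of the seed and the first $n$ rounds given $E_j$. Let $P_0$ be their law given that all coordinates of $\gamma$ lie in $I_0$.

Couple the two experiments so that they share the residuals and all coordinates of $\gamma$ except the $j$-th. That coordinate differs by at most $4\omega\sqrt L$. The chain rule and convexity of the Kullback–Leibler divergence give
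$$\mathrm{KL}(P_0\|P_j)\le8KL\omega^2\,\mathbb E_{P_0}\nu_j .$$
Since $\sum_j\nu_j\le n$, the average of these divergences over $j$ is at most $24/L$. At most one $j$ can have $\nu_j>n/2$. By the Pinsker and Jensen inequalities,
$$\frac1d\sum_jP_j(\nu_j\le n/2)\ge1-\frac1d-\sqrt{12/L}\ge0.4 .$$

**Conclusion.** Write $R=(d\sigma T^2)^{1/3}$. Then $\delta\bar s\ge cL^{-52}R$, whereas
$$dV_0=L^{103}(dh/T)^{2/3}R\le L^{-57}R .$$
Averaging (6) over the events $E_j$ gives $\mathbb E\,\mathrm{Loss}(\gamma)\ge cL^{-53}R\ge L^{-54}R$. ∎

*Proof of Corollary 2.* For (a), apply Theorem 2 with $\sigma_1^2=N/(2L^8T)$ and add unused items.

For (b), take $\sigma_1=\sqrt{d/T}\,(2\eta L^{75})^{-3/2}$, which lies in the permitted range. Theorem 2 gives $\mathcal P\ge2\eta L^{21}\sigma_1T$. Hence
$$\mathcal P-\eta BR^{\rm or}\ge\eta L^{21}\sigma_1T\ge L^{-92}\sqrt{dT/\eta}.\qquad∎$$

## Appendix C. Proof of Lemmas

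### C.1 Proof for Lemma 1

Consider a round of Phase I, conditionally on the past. The variable $e=\sum_i(\theta_i-\hat\theta_i-\beta(\sigma_1+w_i))^+$ has mean at most $2Ne^{-\beta^2/2}\le1/T$. By (3) and the choice of $A_t$,
$$\theta(A^*)\le\hat\theta(A_t)+\lambda u(A_t)+b+e .$$
Because Phase I has not stopped, $\lambda u(A_t)>b$. The conditional expected regret is therefore at most $2\lambda u(A_t)+1/T$.

By Appendix A, the round multiplies $\det\Sigma^{-1}$ by at least
$$1+\tfrac12\sum_{i\in A_t}w_i^2\ge1+\tfrac12u(A_t)\ge\exp(u(A_t)/3),$$
where we used $u(A_t)\le1$. Throughout Phase I, $\det\Sigma^{-1}\le(1+KT)^d$. Hence $\sum_tu(A_t)\le3d\ell$, and the lemma follows. ∎

### C.2 Proof for Lemma 2

**The law.** We compare Phase II with a reference experiment. In it, after Phase I, the policy $\pi$ receives the true $\gamma$ and plays from an empty history on real observations. Since $\pi$ ignores Phase I, this is an ordinary run of $\pi$ in (2).

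Given Phase I, $\tilde\gamma$ has the law of $\gamma$ and is independent of $(\gamma,\theta)$. Let $\mathcal F$ denote the current information: $\tilde\gamma$, the seed of $\pi$, and all real observations processed so far. It determines the next item, and the conditional law of $(\gamma,\theta)$ given $\mathcal F$ is the posterior of Section 3.1.

Thus $Z\mid\mathcal F\sim\mathcal N(0,1)$, and the reported observation is conditionally $\mathcal N(m_i',1+v_i)$. Step 3 is the update $m_i'\leftarrow m_i'+v_i(Y_i'-m_i')/(1+v_i)$. These are the predictive law and the posterior update of the reference experiment, with $m'$ in place of $m(\gamma)$.

At the end of Phase II, define
$$\theta'=m'+\theta-m(\gamma).$$
Given the final $\mathcal F$ and $\gamma$, the vector $\theta-m(\gamma)$ is $\mathcal N(0,\operatorname{diag}(v_i))$. So $\theta'$ also has the same conditional law as $\theta$ has in the reference experiment. This proves the first claim.

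**The distance.** The difference $\theta_i'-\theta_i$ is the final value of $m_i'-m_i(\gamma)$. Its initial value is $\mathcal N(0,2w_i^2)$. It changes only when item $i$ is observed.

Let $v,w$ be the current values for item $i$ at such an observation. The change is
$$\frac v{\sqrt{1+v}}(Z-Z^\circ),\qquad Z^\circ=\frac{Y_i-m_i(\gamma)}{\sqrt{1+v}} .$$
Given $\mathcal F$, the variables $Z$ and $Z^\circ$ are standard and jointly Gaussian, with correlation
$$\sqrt{(1+v)/(1+v+w^2)}\ge1-w^2/2 .$$
Hence $Z-Z^\circ$ is centered Gaussian with variance at most $w^2$.

Let $v_i,w_i$ be the values at the end of Phase I. After $j$ further observations of item $i$, we have $v=v_i/(1+jv_i)$ and $w\le w_i/(1+jv_i)$. Count a change as zero if the corresponding observation never occurs. Minkowski's inequality then gives
$$\|\theta_i'-\theta_i\|_{L^p}\le\sqrt p\,w_i\Big(\sqrt2+\sum_{j\ge0}\frac{v_i}{(1+jv_i)^2}\Big)\le\sqrt p\,w_i(\sqrt2+v_i+1)\le4\sqrt p\,w_i .\qquad∎$$

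### C.3 Proof for Lemma 3

For every real $t$ and $0<x\le\ell^{-1/2}$,
$$\mathbb P(|Z-t|\le x)\le Cx\big(\sqrt\ell\,\bar\Phi(t)+e^{-\ell}\big).\tag{7}$$
For $t\le0$ this holds because $\bar\Phi(t)\ge1/2$. For $0<t\le3\sqrt\ell$, the density on the interval is at most $e^3\phi(t)\le e^3(1+t)\bar\Phi(t)$. For larger $t$, it is at most $e^{-2\ell}$.

The action $A^*$ is almost surely unique. For an item that lies in some but not all actions, define
$$s_i=\min\{\Delta(A):i\in A\triangle A^*\}.$$
Given $\gamma$ and the other coordinates of $\theta$, there is a threshold $t_i$ such that $i\in A^*$ exactly when $\theta_i>t_i$, and $s_i=|\theta_i-t_i|$. Apply (7), and sum over $i$ using $\sum_i\mathbb P(i\in A^*)\le K$. For $y\le\sigma_1/\sqrt\ell$ this gives
$$\mathbb E\,\#\{i:s_i\le y\}\le CK\sqrt\ell\,y/\sigma_1 .$$
By Markov's inequality, for $1\le j\le2K$,
$$\mathbb P\big(\exists A:\ |A\triangle A^*|\ge j,\ \Delta(A)\le y\big)\le\frac{CK\sqrt\ell\,y}{j\sigma_1}.\tag{8}$$
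For $y>\sigma_1/\sqrt\ell$, (8) holds trivially once $C\ge2$.

Suppose the maximum in the lemma is positive and is attained at $A$. Choose the power of two $j$ with $j\le|A\triangle A^*|<2j$. The maximum is then at most $\sqrt{2jq}$, and $\Delta(A)\le\sqrt{2jq}/\epsilon$. By (8), each $j$ contributes at most $CK\sqrt\ell\,q/(\epsilon\sigma_1)$ to the expectation. There are $O(\ell)$ values of $j$. ∎

### C.4 Proof for Lemma 4

Let each prize independently choose a uniform $k$-subset of the probes. Probe degrees are binomial with mean at most $L^{20}$. By Chernoff's bound, all of them are at most $2L^{20}$ with probability $1-o(1)$.

A given prize has three neighbors in a given set of $j$ probes with probability at most $(kj/M')^3$. For $1\le j\le M'/L^{25}$, the probability that some $j$ prizes each have three neighbors in some common set of $j$ probes is at most
$$\Big(\frac{eM'}j\cdot\frac{eM}j\cdot\frac{k^3j^3}{M'^3}\Big)^j\le\Big(\frac{e^2L^{24}j}{M'}\Big)^j\le(e^2/L)^j .$$
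The sum over $j$ is $o(1)$, so a suitable graph exists. ∎

### C.5 Proof for Lemma 5

A policy for one level can be run at another by shifting its observations. This shows that $V$ is nondecreasing and $KT$-Lipschitz. Also $V(y)\le T\sum_A\mathbb E\,\theta(A)^+\to0$ as $y\to-\infty$. It remains to prove $V(0)\ge V_0$.

Play every probe $\lceil Lh\rceil$ times. This takes at most $8T/L^{12}$ rounds, with expected cost at most $14\sigma T/L$. The posterior means of the prizes are then independent Gaussians, with mean $-zL\sigma$ and variance at least $L^2\sigma^2/(1+1/L)$.

Each exceeds $\sigma$ with probability at least $\bar\Phi(z')$, where $z'=(z+1/L)\sqrt{1+1/L}$. Since $z'^2\le z^2+C$, this probability is at least $c/(M\sqrt L)$. Hence, with probability at least $c/\sqrt L$, some prize has posterior mean above $\sigma$.

Play such a prize for the remaining rounds if there is one, and the empty action otherwise. This gives
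$$V(0)\ge c\sigma T/\sqrt L-14\sigma T/L\ge\sigma hL^{103}=V_0 .\qquad∎$$

### C.6 Proof for Lemma 6

Take an optimal policy for the capped game, and let $N_A$ count its plays of $A$. Put $Q=\max_{A\ne\emptyset}\mathbb EN_A$ and $r=\lceil16K^2Lh\rceil$. We first show that
$$Q\le2r+2+2TG^B(H)/\sigma.\tag{9}$$

Let $A$ attain $Q$, and modify the policy after its $r$-th play of $A$, as follows. Draw $(\theta_i')_{i\in A}$ afresh from the current posterior, and put $\theta_i'=\theta_i$ for the other items. From then on, simulate all observations of items in $A$ using $\theta'$. Whenever the policy asks for $A$, play the empty action instead. If there is no $r$-th play, put $\theta'=\theta$.

The posterior is a product, so $\theta'$ and the simulated history have the law of the original run. Below, the counts $N$ refer to the simulated run. We compare the real and simulated payoffs after the switch.

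Omitting one play of $A$ gains at least $\sigma-(\theta'(A)+\sigma)^+\mathbb 1\{A\notin B\}$. The total expected gain is thus at least
$$\sigma(Q-r)-TG^B(H).$$

Each $i\in A$ lies in at most one other action $A(i)$, and payoffs are 1-Lipschitz in each coordinate. The loss on other actions is therefore at most
$$\sum_{i\in A}|\theta_i-\theta_i'|\,N_{A(i)}\le\sum_{i\in A}\Big\{\frac\sigma{2K}N_{A(i)}+T\Big(|\theta_i-\theta_i'|-\frac\sigma{2K}\Big)^+\Big\}.$$
At the switch, $\theta_i-\theta_i'$ is conditionally centered Gaussian with variance at most $2/r$. The expected loss is thus at most
$$\sigma Q/2+KT\sqrt{2/r}\,e^{-L}\le\sigma Q/2+\sigma .$$
By optimality, the gain cannot exceed the loss. This proves (9).

Now shift the mean vector of $H$ by a vector $a$, and run the same policy on observations shifted back. Each item is played at most $2Q$ times in expectation, so the value falls by at most $2Q\|a\|_1$. Since $Q\le T$ at every belief, $W^B$ is Lipschitz. Taking $a=\pm\epsilon e_i$ and letting $\epsilon\to0$ gives $|\partial_iW^B|\le2Q$ at points of differentiability. ∎

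### C.7 Proof for Lemma 7

Write $V=V(y)$ and $V^\pi=V^\pi(y)$. Let $\mathcal F_t$ be generated by the seed and the first $t$ rounds. Write $\mathbb E_t$ for the corresponding conditional expectation and $H_t$ for the belief. Note that $A_t$ is $\mathcal F_{t-1}$-measurable. Let $S_t$ count the nonempty actions up to round $t$.

Call a nonempty action *heavy* once it has been played at least $h/k$ times. Call a prize *exposed* if it is heavy or has at least three heavy neighbors. Let $B_t$ consist of all probes and the prizes exposed after round $t$. The sets $B_t$ increase, and $B_t$ is $\mathcal F_{t-1}$-measurable.

There are at most $S_tk/h$ heavy actions, and $\bar sk/h\le M'/L^{25}$. So, by Lemma 4,
$$\#\{\text{prizes in }B_t\}\le S_tk/h\qquad\text{whenever }S_t\le\bar s.\tag{10}$$

**Step 1: unexposed prizes remain unpromising.** Let $\Lambda=\max_{0\le t\le T}G^{B_t}(H_t)$.

All but at most two edges of an unexposed prize $A$ have been observed fewer than $2h/k$ times. The variance of $\theta(A)$ has therefore dropped by at most $2\sigma^2+k\cdot2\sigma^2/k=4\sigma^2$. The posterior mean of $\theta(A)$ is a martingale with conditionally Gaussian increments, whose variances sum to this drop.

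Let $\rho\sigma$ be the largest rise of this mean above its initial value, over all prizes and all times at which they are unexposed. The exponential maximal inequality and a union bound give $\mathbb P(\rho>x)\le Me^{-x^2/8}$.

A prize has initial mean at most $-zL\sigma+\sigma$, and its variance is always at most $L^2\sigma^2$. Applying $x^+\le e^{\alpha x}/\alpha$ with $\alpha=z/(L\sigma)$ gives
$$\Lambda\le\frac{L\sigma}{zM}\exp\Big(\frac{z(2+\rho)}L\Big).$$
Now $z\le2\sqrt L$ and $\mathbb P(\rho>x\sqrt L)\le e^{L(2-x^2/8)}$, so the exponential factor has bounded second moment. Hence
$$(\mathbb E\Lambda^2)^{1/2}\le CL\sigma/M\le C\sigma h/(L^4T).\tag{11}$$

**Step 2: a decomposition of the capped value.** Put $X_t=W^{B_t}(H_t,T-t)$. Let $r_t=\mathbb E_{t-1}\min\{\theta(A_t),-\sigma\}$ if $A_t\ne\emptyset$, and $r_t=0$ otherwise. Define
$$\xi_t=X_t-\mathbb E_{t-1}X_t,\qquad g_t=X_{t-1}-r_t-\mathbb E_{t-1}X_t .$$
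Capping more actions can only lower payoffs, so the Bellman inequality gives $g_t\ge0$. Moreover,
$$X_t=X_0+\sum_{t'\le t}(-r_{t'}-g_{t'}+\xi_{t'})\ \ge\ X_0+\sigma S_t-\sum_{t'\le t}g_{t'}+\sum_{t'\le t}\xi_{t'}.\tag{12}$$

A probe has initial mean at most $-\sigma L\sqrt K+\sigma$ and variance at most $K\sigma^2$. Hence
$$T\sum_{\text{probes }A}\mathbb E(\theta(A)+\sigma)^+\le T^3\sigma\sqrt K\,e^{-(L-2)^2/2}\le\sigma.\tag{13}$$
In particular, $V-\sigma\le X_0\le V$.

**Step 3: both error terms are small.** For real $s\ge1$, let $\tau(s)$ be the first round at which $S_t=\min\{\lfloor s\rfloor,\bar s\}$, or $T$ if there is none. Abbreviate it to $\upsilon$ in this step.

We have $V^\pi\le\mathbb E[\sum_{t\le\upsilon}\theta(A_t)+W(H_\upsilon,T-\upsilon)]$. Capping an action $A$ lowers its payoff by $(\theta(A)+\sigma)^+$ per play. Therefore
$$V^\pi\le\mathbb E\Big[\sum_{t\le\upsilon}r_t+X_\upsilon\Big]+T\,\mathbb E\sum_{A\in B_\upsilon}(\theta(A)+\sigma)^++s\,\mathbb E\Lambda .$$
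The last term accounts for the rounds $t\le\upsilon$ in which a prize outside $B_{t-1}$ is played.

The event that a prize $A$ first becomes exposed at round $t\le\upsilon$ belongs to $\mathcal F_{t-1}$. On that event, $\mathbb E_{t-1}(\theta(A)+\sigma)^+\le\Lambda$. By (10), the prizes thus contribute at most $T(sk/h)\mathbb E\Lambda$ to the middle term. Using (11), (13) and the equality in (12), we obtain
$$\mathbb E\sum_{t\le\tau(s)}g_t\le V-V^\pi+\sigma+C\sigma s/L^2.\tag{14}$$

Given $\mathcal F_{t-1}$, the set $B_t$ and the variances of $H_t$ are fixed. The means of the items in $A_t$ move by independent Gaussians of variance at most $\sigma^4$, and the other means do not move. The Poincaré inequality, Lemma 6 and (11) give
$$\mathbb E\sum_{t\le\tau(s)}\xi_t^2\le CsK\sigma^4\,\mathbb E\big(K^2Lh+T\Lambda/\sigma\big)^2\le CL^{102}s.\tag{15}$$

**Step 4: the value rises at every scale.** Let $s_j=2^jV/\sigma$, so that $s_j\ge2^jL^{103}h$. Let $J$ be the first index $j\ge0$ with $s_j\ge\bar s$. Then $J\le2L$ and $\tau(s_J)=\tau$. Call $j\le J$ *bad* if
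$$\sum_{t\le\tau(s_j)}g_t>\frac{\sigma s_j}8\qquad\text{or}\qquad\max_{t\le\tau(s_j)}\Big|\sum_{t'\le t}\xi_{t'}\Big|>\frac{\sigma s_j}8 .$$
Markov's inequality with (14), and Doob's inequality with (15), give
$$\mathbb P(j\text{ is bad})\le2^{-j}(0.008+C/L)+C/L^2 .$$
So, with probability at least $0.9$, no index is bad.

On this event, take any $t\le\tau$ and the least $j$ with $t\le\tau(s_j)$. Either $j=0$ or $S_t\ge\lfloor s_{j-1}\rfloor$, so $s_j\le\max\{V/\sigma,\ 2S_t+2\}$. By (12),
$$X_t\ge V-\sigma+\sigma S_t-\sigma s_j/4\ge(V+\sigma S_t)/2>0 .$$
Since $X_T=0$, it follows that $\tau<T$. Hence $S_\tau=\bar s$ and $W(H_\tau,T-\tau)\ge X_\tau\ge\sigma\bar s/2$. ∎

### C.8 Proof for Lemma 8

The claim is trivial if $p\le0.1$, so assume $p>0.1$.

By Lemma 7, an optimal policy at level $y_0$ takes at least $0.9\bar s$ nonempty actions in expectation. Run it at level $y$ on shifted observations. Each nonempty action gains at least $\delta$, so
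$$V(y)\ge V_0+0.9\,\delta\bar s .$$
If $V^\pi(y)<0.999\,V(y)$, the loss of $\pi$ is at least $0.9\,\delta\bar s/1000$, and the claim follows.

Otherwise Lemma 7 applies to $\pi$, and its stopping time satisfies $\tau\ge\bar s\ge n$. Let $I$ be the number of empty actions in the first $n$ rounds. Consider the policy that simulates $\pi$ through round $\tau$, skips these $I$ rounds, and then continues optimally. Skipping is possible because empty actions yield no observations. The new policy reaches the same belief with the same accumulated reward, and has $I$ extra rounds left.

For $t\le T$,
$$W(H,t+I)\ge(1+I/T)\,W(H,t).$$
This is trivial for $t=0$. For $t\ge1$, run the optimal $t$-round policy, and in each extra round repeat a uniformly chosen one of its actions. Consequently,
$$V(y)-V^\pi(y)\ge\frac1T\,\mathbb E\big[I\,W(H_\tau,T-\tau)\big].$$
With probability at least $p-0.1$, both $I\ge n/2$ and $W(H_\tau,T-\tau)\ge\sigma\bar s/2$ hold. The right side is therefore at least $(p-0.1)\,\bar s\,\sigma n/(4T)$, which proves the lemma. ∎
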